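# Influence of Controller Passivity on the First-Swing Cost of Local Damping Control in a Two-Machine System

Claude

*Autonomous unpublished manuscript*

**Abstract—** Damping an inter-area mode by linear feedback from a local phase angle is known to amplify disturbances at some frequencies. This paper asks whether the first rotor swing must also become higher. The setting is an undamped two-machine system with rectangular load pulses at the machines. The system is either linearized, with the control bus anywhere off the mass-weighted midpoint, or nonlinear, with the control bus at one machine. In both models, no passive local controller, even a nonlinear or time-varying one, can lower the first swing caused by a pulse at the remote machine. Without passivity this limitation fails. An explicit low-gain fourth-order controller damps the mode and lowers the linearized peak for every pulse at both machines. In the nonlinear model it increases the largest load step that survives the first swing. Finally, the infimum of the worst-case linearized step peak over all stabilizing linear time-invariant local controllers is found. It is $1/(2-q^2)$ times the uncontrolled peak, where $q$ is the ratio of the lower zero frequency to the modal frequency.

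## I. Introduction

Power transfer between areas is limited both by poorly damped oscillations and by the risk of losing synchronism in the first swing [2]. Modulating active power in response to local frequency is a simple remedy for the first problem, but system studies show that local damping control can aggravate the second [3], [4]. Such conflicts have motivated designs that rely on communication [4], [5].

Björk, Obradović, Harnefors, and Johansson [1] analyze this conflict in a two-machine model. They show that linear local feedback can attenuate disturbances from both ends only between two zero frequencies, and that amplification elsewhere is unavoidable. From this and from simulations, they conclude that damping costs transient stability margin for any design method.

Later work applies their disturbance response ratio to fast frequency reserves [6]. It has also been shown that a single actuator away from the source cannot attenuate a forced oscillation at every frequency without amplifying it at some node [7], and integral constraints on post-fault recovery have been derived [8]. These results concern frequency responses or integrals over time. They do not decide whether the *height* of the first swing can be reduced.

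Related questions have been studied in other settings. Imaginary-axis zeros constrain the step response of a single loop [9], and active and passive vehicle suspensions obey different performance constraints [10]. The standard tools used below are the equal-area criterion [2], comparison of cooperative differential inequalities, and the affine parametrization of closed-loop maps [11].

The contribution of this paper is to show that the first-swing cost depends on passivity.

1. For passive controllers, the conclusion of [1] holds in the time domain. After a remote pulse, the controlled swing reaches every angle that the uncontrolled swing passes, and reaches it no later (Proposition 1).
2. For general linear controllers, the conclusion fails. Weak feedback from the filtered second derivative of local frequency improves both damping and the first swing, for disturbances at either machine (Propositions 2 and 3).
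3. A limitation on linear time-invariant control remains, and for steps in the linearized model it is determined exactly (Proposition 4).

The results for the nonlinear model require the control bus to be at a machine, and Proposition 3 concerns steps only. The frequency-domain propositions of [1] are not contradicted.

Section II presents the model. Section III treats passive controllers and Section IV general linear controllers. Section V concludes.

## II. Power System Model

### A. Two-Machine Dynamics

Let $\delta_1,\delta_2$, and $\theta$ be the deviations of the rotor angles and of the control bus angle from equilibrium, and let $x=\delta_2-\delta_1$. Power $u$ is injected at the control bus, and disturbances $d_1,d_2$ act at the machines:

$$
\begin{aligned}
M_1\ddot\delta_1&=F(x)+d_1+au,\\
M_2\ddot\delta_2&=-F(x)+d_2+bu,\\
\theta&=a\delta_1+b\delta_2+abXu .
\end{aligned}\tag{1}
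$$

Here $X$ is the linearized reactance between the machines. Two models are considered.

- **Model L** is the linearized model of [1], with arbitrary inertias. The control bus is at reactance $X_i\ge0$ from machine $i$, with $X=X_1+X_2$, $a=X_2/X$, $b=X_1/X$, and $F(x)=x/X$.
- **Model N** is nonlinear, with the control bus at machine 1. Thus $a=1$, $b=0$, and $F(x)=[\sin(\delta^*+x)-\sin\delta^*]/(X\cos\delta^*)$, where $|\delta^*|<\pi/2$.

In Model N, put $x_m=\pi/2-\delta^*$ and $x_u=\pi-2\delta^*$. Then $F$ is positive on $(0,x_u)$, strictly increasing on $[0,x_m]$, and strictly decreasing on $[x_m,x_u]$. In Model L, put $x_m=x_u=\infty$. In both, let $U(x)=\int_0^xF$.

Define

$$
m_i=\frac{M_i}{M_1+M_2},\qquad k=a-m_1=m_2-b=am_2-bm_1 .
$$

At the mass-weighted midpoint $k=0$, and $u$ does not affect $x$. We exclude this case and label the machines so that $k>0$. Power and time are scaled so that $X=1$ and $1/M_1+1/M_2=1$. The modal frequency is then 1.

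A *pulse* is a signal $w$ equal to $P>0$ on $[0,T)$ and zero afterwards. It is a *step* if $T=\infty$. A *near* pulse is $(d_1,d_2)=(-M_1w,0)$, and a *remote* pulse is $(d_1,d_2)=(0,M_2w)$. Disturbances of the opposite sign are covered by changing the signs of all signals and of $\delta^*$.

With $\vartheta=a\delta_1+b\delta_2$, (1) becomes

$$
\ddot x=w-F(x)-ku,\qquad
\ddot\vartheta=kF(x)+\alpha w+\beta u,\qquad
\theta=\vartheta+abu. \tag{2}
$$

Here $\beta=a^2m_2+b^2m_1$, while $\alpha=-a$ for a near pulse and $\alpha=b$ for a remote pulse. The system and the controller start at rest. The response for $u=0$ is denoted by $x_0$ and is the same for both locations.

**Definition 1 (First Swing).** The first swing is the maximal interval $(0,t_s)$ on which $\dot x>0$ and $x<x_u$. Its height $\bar x$ is the supremum of $x$ on this interval.

In Model L,

$$
\bar x_0=\sup_t|x_0(t)|=2P\sin\big(\tfrac12\min(T,\pi)\big). \tag{3}
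$$

### B. Controller Classes

**Definition 2 (Passive Controller).** A controller is passive if the closed-loop response exists for all $t\ge 0$, $u$ is locally bounded, $\theta$ is locally absolutely continuous with $\theta(0)=0$, and

$$
\int_0^tu\,\dot\theta\le0\qquad\text{for all }t\ge0. \tag{4}
$$

Inequality (4) holds for $u=-K\theta$ whenever $K(s)/s$ is positive real. Examples are droop, virtual inertia, and droop with a first-order low-pass or wash-out filter. It also holds for droop with a deadband, saturation, or a nonnegative time-varying gain.

A proper rational controller is called *stabilizing* if the loop is well posed and all closed-loop poles lie in the open left half-plane, except for at most two at the origin. These two represent the common drift of the rotor angles.

### C. Mechanical Analogy

Model L describes two masses joined by a spring, with the controller acting between the ground and a point of the spring. A force on the remote mass makes the whole system drift. A passive device must initially resist the drift if it acts at all, and this stretches the spring further. However, the device can store the energy that it absorbs and use it later to brake the swing. The next section shows that this never repays the initial loss.

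## III. First-Swing Limitations — Passive Controllers

**Proposition 1.** *Consider Model L or N with a passive controller and a remote pulse. Every level in $(0,\bar x_0)$ is reached during the controlled first swing, no later than in the uncontrolled one. In particular,*

$$\bar x\ge\bar x_0 .$$

*Suppose also that the uncontrolled first swing ends in finite time with $\bar x_0<x_u$. Then $\bar x>\bar x_0$, unless $u=0$ almost everywhere up to that time.*

*Proof.* If $ab>0$, then $u=(\theta-\vartheta)/(ab)$ is locally absolutely continuous with $u(0)=0$. Hence $\int_0^t u\dot\vartheta=\int_0^tu\dot\theta-abu(t)^2/2$. If $ab=0$, then $\theta=\vartheta$. In both cases,

$$
\int_0^tu\,\dot\vartheta\le0. \tag{5}
$$

Put $g=kF(x)+bw$, $\Gamma(t)=\int_0^tg$, and $I(t)=\int_0^tu$. By (2), $\dot\vartheta=\Gamma+\beta I$.

*Step 1: The swing starts.* By (2) and (5), $\dot\vartheta^2\le2\int_0^t|g||\dot\vartheta|$. For $\eta>0$, the derivative of $(\eta+2\int_0^t|g||\dot\vartheta|)^{1/2}$ is therefore at most $|g|$. Letting $\eta\to0$ gives $|\dot\vartheta|\le\int_0^t|g|$. Since $bw\ge0$,

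$$
\beta I\le\int_0^t(|g|-g)\le2k\int_0^t|F(x)|=o(t)\qquad(t\to0).
$$

Thus $\dot x=\int_0^t(w-F(x))-kI\ge Pt-o(t)$. The first swing is nonempty, and $g,\Gamma>0$ on it.

*Step 2: A corrected speed.* On the first swing, define

$$
J(t)=-\frac1{\Gamma(t)}\int_0^tu\,\Gamma,\qquad r=\dot x-kJ .
$$

Inequality (5) reads $\int_0^tu\Gamma+\beta I^2/2\le0$. Hence

$$
J\ge\frac{\beta I^2}{2\Gamma}\ge0. \tag{6}
$$

Since $\Gamma$ increases, $J\le\int_0^t|u|$, and so $r(0^+)=0$. Moreover, $\dot J=-u-Jg/\Gamma$. The input therefore cancels in $\dot r$:

$$
\dot x=r+kJ,\qquad \dot r=w-F(x)+kJg/\Gamma. \tag{7}
$$

It follows that $r(t)\ge\int_0^t(w-F(x))$, which is positive for small $t$.

Let $(0,t_1)$ be the maximal initial part of the first swing on which $r>0$. Because $\dot x\ge r$, a finite $t_1$ satisfies $r(t_1)=0$ or $x(t_1)=x_u$. Define

$$
W=\tfrac12r^2+U(x)-\int_0^tw\,\dot x .
$$

Then $W(0^+)=0$, and (7) gives

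$$
\dot W=\frac{kJ}{\Gamma}\Big[rg-\big(w-F(x)\big)\Gamma\Big]. \tag{8}
$$

The bracket is positive whenever $t<t_1$ and $x(t)\le x_m$. This is clear if $w(t)\le F(x(t))$. Otherwise $t<T$, and both $F(x)$ and $g$ increase strictly on $[0,t]$. Then $r(t)>(P-F(x(t)))t$ and $\Gamma(t)<g(t)t$, which proves the claim. Thus $W$ is nonnegative and nondecreasing in this range.

*Step 3: Comparison below $x_m$.* Let $\xi_0=x_0(T)$ if the pulse ends during the uncontrolled first swing, and let $\xi_0=\infty$ otherwise. The uncontrolled speed and arrival time at a level $\xi\in(0,\bar x_0)$ are

$$
V(\xi)=\sqrt{2P\min(\xi,\xi_0)-2U(\xi)},\qquad t_0(\xi)=\int_0^\xi\frac{d\xi'}{V(\xi')} .
$$

Let $\ell=\min(x_m,\bar x_0)$, and consider $t<t_1$ with $x(t)<\ell$. Since $W\ge0$,

$$
r(t)^2\ge2P\,x(\min(t,T))-2U(x(t)).
$$

For $t\le T$, this gives $\dot x\ge r\ge V(x)$ and hence $t_0(x(t))\ge t$. For $t>T$, the latter inequality at time $T$ gives $x(T)\ge\xi_0$. So $r\ge V(x)$ and $t_0(x(t))\ge t$ hold in this case too.

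Since $V>0$ on $(0,\ell)$, the time $t_1$ cannot occur while $x<\ell$. Every level $\xi<\ell$ is therefore reached by time $t_0(\xi)$.

*Step 4: Comparison above $x_m$.* Suppose that $\bar x_0>x_m$. By Step 3, $x$ reaches $x_m$ at a time $t_m\le t_0(x_m)$, with $r(t_m)\ge V(x_m)>0$. Put $\Delta=t_0(x_m)-t_m$ and

$$
z_1(t)=x(t)-x_0(t+\Delta),\qquad z_2(t)=r(t)-\dot x_0(t+\Delta).
$$

Consider $t\in[t_m,t_1)$ such that $t+\Delta$ lies in the uncontrolled first swing. Both angles are then on the decreasing branch of $F$, and $w(t)\ge w(t+\Delta)$. By (7),

$$
\dot z_1\ge z_2,\qquad \dot z_2\ge\kappa(t)z_1+kJg/\Gamma, \tag{9}
$$

where $\kappa\ge0$ is a bounded difference quotient of $-F$.

The transition matrix of $\left[\begin{smallmatrix}0&1\\ \kappa&0\end{smallmatrix}\right]$ has nonnegative entries. Since $z_1(t_m)=0$ and $z_2(t_m)\ge0$, both $z_1$ and $z_2$ remain nonnegative. In particular, $r(t)\ge\dot x_0(t+\Delta)>0$. The comparison therefore continues until $x$ reaches $x_u$ or the uncontrolled swing ends. This proves the first assertion.

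*Step 5: Strictness.* Let $t'$ be the infimum of the times at which $I\ne0$, and suppose that it precedes the end of the uncontrolled swing. Then $x=x_0$ up to $t'$. By (6), $J>0$ on a set of positive measure in every interval $(t',t'+\eta)$.

If $x(t')<\ell$, then $W$ becomes positive by (8), and so $r>V(\ell)$ at level $\ell$. This includes $z_2(t_m)>0$ when Step 4 applies. If $x(t')\ge\ell$, then $z_2$ becomes positive by (9). Since $z_2$ is nondecreasing, in every case $x$ reaches $\bar x_0$ in finite time with $r>0$. It therefore rises further. ∎

In Model N, a remote pulse that drives the uncontrolled first swing to $x_u$ thus does the same under every passive controller. Neither the critical size nor the critical duration of such a pulse can be increased.

**Example 1.** In Model L, weak droop $u=-k_d\dot\theta$ gives the damping ratio $\zeta=k^2k_d/2+o(k_d)$. After a remote step, the uncontrolled bus frequency is $P(m_2t-k\sin t)$. To first order, droop changes the peak by $kk_dP\int_0^\pi(m_2t-k\sin t)\sin t\,dt$. Hence

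$$
\frac{\bar x}{\bar x_0}=1+\frac{\pi\zeta}2\Big(\frac{2m_2}k-1\Big)+o(\zeta),
$$

where $2m_2/k-1\ge1$. Ideal wide-area feedback from $\dot x$ gives $1-\pi\zeta/2+O(\zeta^2)$ instead.

**Remark 1 (Multi-Machine Systems).** Proposition 1 has a modal version in any connected, lossless, undamped linearized network with positive line weights. Kron reduction [12] gives

$$
M\ddot\delta+L\delta=d+vu,\qquad \theta=v^T\delta+X_pu,
$$

where $v_i\ge0$, $\sum v_i=1$, and $X_p\ge0$. Take an oscillatory mode $\phi$ that is observable at the control bus. Scale time and $\phi$ so that $L\phi=M\phi$, $\phi^TM\phi=1$, and $k:=-v^T\phi>0$.

Apply the nonnegative disturbance pattern $d_i=M_i(\phi_i-\phi_{\min})w$. Let $x=\phi^TM\delta$ and $\vartheta=\delta_c-kx$, where $\delta_c$ is the center-of-inertia angle. The two differential equations in (2) then hold with $F(x)=x$, $\alpha=-\phi_{\min}-k\ge0$, and $\beta=k^2+1/\sum M_i$.

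The other modes are driven by $u$ alone. Therefore $\int_0^tu(\dot\theta-\dot\vartheta)$ equals their energy plus $X_pu^2/2$, and (4) again implies (5). The rest of the proof uses only $k>0$, $\alpha\ge0$, and $\beta>0$. Thus no passive controller at this bus lowers the first swing of this modal coordinate for this disturbance.

## IV. First-Swing Limitations — General Linear Controllers

### A. Damping Without a First-Swing Cost

Consider the local controller

$$
u=\frac{\varepsilon s^3}{(1+\tau s)^4}\,\theta,\qquad\varepsilon,\tau>0. \tag{10}
$$

Put $\sigma=kF(x)+\alpha w$. By (2), $s^2\theta=\sigma+(\beta+abs^2)u$. Thus (10) is equivalent to

$$
u=\varepsilon sH\sigma,\qquad H=\frac1{(1+\tau s)^4-\varepsilon s(\beta+abs^2)}. \tag{11}
$$

The term $F(x)$ in $\sigma$ produces feedback from the rate of change of tie-line power, which is a classical damping signal [13]. The location of the disturbance enters only through the derivative of $\alpha w$. To first order, that term shifts the pulse in time and leaves the peak unchanged. The next two propositions make this precise.

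**Proposition 2.** *Consider Model L and let $0<\eta<1$. For every sufficiently small $\tau$, and then every sufficiently small $\varepsilon$, the controller (10) is stabilizing. If $\zeta>0$ is the resulting damping ratio of the inter-area mode, then*

$$
\sup_{t\ge0}|x(t)|\le\Big(1-(1-\eta)\frac{\pi\zeta}2\Big)\bar x_0 \tag{12}
$$

*simultaneously for all near and remote pulses, including steps.*

*Proof.* Let $\tau\le1/4$ and $\varepsilon\le\varepsilon_0(\tau)\le\tau$, with $\varepsilon_0(\tau)$ sufficiently small. The constants in $O(\cdot)$ are independent of $\tau$, $\varepsilon$, and the pulse. By linearity, take $P=1$.

The characteristic polynomial is $s^2[(s^2+1)/H+\varepsilon k^2s]$, and the transfer function from $w$ to $x$ is

$$
\Phi=\frac{1-\varepsilon k\alpha sH}{s^2+1+\varepsilon k^2sH}.
$$

Near $s=j$ we have $H=1+O(\tau)$ and $H'=O(\tau)$. There is consequently a simple pole

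$$
\lambda=j-\zeta+O(\varepsilon\tau),\qquad \zeta=\tfrac12\varepsilon k^2+O(\varepsilon\tau). \tag{13}
$$

The derivative of the denominator of $\Phi$ at $\lambda$ is $2j+O(\varepsilon\tau)$. The residue is therefore $R/(2j)$, where $R=1-j\varepsilon k\alpha+O(\varepsilon\tau)$.

Apart from $\lambda$, $\bar\lambda$, and the double pole at zero, there are four closed-loop poles. For small $\varepsilon$ they lie inside the circle $|s+1/\tau|=1/(2\tau)$. Together with (13), this proves stability for small $\tau$.

On that circle $|H|\le32$, and so $\Phi-1/(s^2+1)=O(\varepsilon\tau)$. The function $1/(s^2+1)$ is analytic inside the circle. Integration around it shows that the impulse response of $\Phi$ is

$$
h(t)=\operatorname{Im}(R\,e^{\lambda t})+\rho(t),\qquad \rho(t)=O(\varepsilon e^{-t/(2\tau)}). \tag{14}
$$

Each value $x(t)$ is the integral of $h$ over an interval $S\subset[0,\infty)$ of length at most $T$. We bound the two terms of (14) separately.

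Suppose that $S$ has midpoint $t_c$ and length $2l\le\pi$. The first term integrates to $2\operatorname{Im}[R\,e^{\lambda t_c}\sinh(\lambda l)/\lambda]$. Uniformly for $0<l\le\pi/2$, Taylor expansion at $j$ gives

$$
\frac{\sinh(\lambda l)}\lambda=\sin l\,\big[1-j\zeta(1-l\cot l)+O(\varepsilon\tau)\big].
$$

The integral thus equals $2\sin l\,(1+O(\varepsilon\tau))\operatorname{Im}e^{\lambda t_c+j\varphi}$ for some real $\varphi=O(\varepsilon)$. The maximum of $|\operatorname{Im}e^{\lambda t+j\varphi}|$ over $t\ge0$ occurs at $t=\pi/2+O(\varepsilon)$ and equals $1-\pi\zeta/2+O(\varepsilon\tau)$.

If $S$ is longer than $\pi$, use the primitive $\operatorname{Im}(R\,e^{\lambda t}/\lambda)$. This damped sinusoid takes values between $-1-O(\varepsilon\tau)$ and $1-\pi\zeta+O(\varepsilon\tau)$. In both cases, by (3), the contribution of the first term has modulus at most

$$
\big(1-\pi\zeta/2+O(\varepsilon\tau)\big)\bar x_0 .
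$$

For the second term there are three cases.

- If $T\ge1/2$, then $\int_S|\rho|=O(\varepsilon\tau)=O(\varepsilon\tau)\bar x_0$.
- If $T<1/2$ and $S\subset[1/4,\infty)$, the same bound holds, because $\rho=O(\varepsilon\tau)$ on $S$ and $\bar x_0\ge0.9T$.
- Otherwise $T<1/2$ and $S\subset[0,3/4]$. There $|h|\le\sin(3/4)+O(\varepsilon)<0.7$, so $|x(t)|\le\frac79\bar x_0$ directly.

By (13), the error $O(\varepsilon\tau)$ is at most $\eta\pi\zeta/2$ for small $\tau$. This proves (12). ∎

At low gain, the local controller (10) therefore obtains almost the same peak reduction per unit of damping as the wide-area feedback in Example 1.

Now consider steps in Model N. For $0<P<F(x_m)$, let $x_P\in(x_m,x_u)$ be the unstable equilibrium defined by $F(x_P)=P$, and put

$$
\Lambda(P)=Px_P-U(x_P).
$$

Then $\Lambda'(P)=x_P>0$. Also, $\Lambda$ is negative near $0$ and positive near $F(x_m)$, so it has a unique zero $P^*$. This is the equal-area limit. The uncontrolled swing turns back before $x_P$ if $P<P^*$, and it reaches $x_u$ if $P>P^*$. By Proposition 1, no passive controller survives a remote step with $P>P^*$.

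**Proposition 3.** *Consider Model N. There is $c>0$ such that the following holds for every sufficiently small $\tau$, and then every sufficiently small $\varepsilon$. Under the controller (10), every near or remote step with $P\le P^*+c\varepsilon$ has first-swing height $\bar x<x_P$.*

*Proof.* In this proof, $x_0$ denotes the uncontrolled response to the step $P^*$. It increases to $x^*=x_{P^*}$, and its derivatives decay exponentially. Since $\dddot x_0=-F'(x_0)\dot x_0$ and $\dot x_0(0)=0$, integration by parts gives

$$
A:=\int_0^\infty F'(x_0)\dot x_0^2\,dt=\int_0^\infty\ddot x_0^2\,dt>0 .
$$

Fix $0<c<k^2A/x^*$.

Let $\psi$ be the impulse response of $H$. For fixed $\tau$, it converges in $L^1$ to the probability density $t^3e^{-t/\tau}/(6\tau^4)$ as $\varepsilon\to0$. Choose $\varepsilon_0(\tau)\le\tau$ so that the $L^1$ distance is at most $\tau$ for $\varepsilon\le\varepsilon_0(\tau)$.

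Suppose that the assertion fails. Then there is a sequence of cases with $\tau\to0$, $\varepsilon\le\varepsilon_0(\tau)$, and $P\le P^*+c\varepsilon$, in which $x$ increases to $x_P$ on an interval $[0,t_P)$ with $t_P\le\infty$. All limits below are along this sequence.

On $[0,t_P)$, the measure $d\sigma$ consists of an atom $\alpha P$ at zero and the density $kF'(x)\dot x$. Its total variation is uniformly bounded because $x$ is monotone. By (11), $u=\varepsilon\,\psi*d\sigma$, so $\int_0^{t_P}|u|=O(\varepsilon)$. The energy identity

$$
\tfrac12\dot x^2=Px-U(x)-k\int_0^tu\,\dot x \tag{15}
$$

then shows that $\dot x$ is uniformly bounded on $[0,t_P)$ and that the last term is $O(\varepsilon)$. Letting $t\to t_P$ gives

$$
\Lambda(P)\ge k\int_0^{t_P}u\,\dot x. \tag{16}
$$

The right-hand side tends to zero and $P\le P^*+c\varepsilon$, so $P\to P^*$.

Gronwall's inequality now gives $t_P\to\infty$ and $x\to x_0$ on bounded intervals. Redefine $x$ to equal $x_P$ after $t_P$, and set $d\sigma=0$ there. Since $x$ is monotone and $x_P\to x^*$, the convergence $x\to x_0$ is uniform on $[0,\infty)$. By (15), $\dot x\to\dot x_0$ uniformly as well.

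By Fubini's theorem,

$$
\frac1\varepsilon\int_0^{t_P}u\,\dot x=\int_{[0,t_P)}\left(\int_0^\infty\psi(t')\,\dot x(t+t')\,dt'\right)d\sigma(t).
$$

The kernels $\psi$ form an approximate identity, and $\dot x_0$ is bounded and uniformly continuous. Hence the inner integral converges uniformly to $\dot x_0(t)$. The atom contributes nothing in the limit, because $\dot x_0(0)=0$. Since $\dot x_0$ is integrable, dominated convergence shows that the whole expression tends to $kA$.

Thus (16) gives $k^2A\le\liminf\Lambda(P)/\varepsilon\le cx^*$, which contradicts the choice of $c$. ∎

**Remark 2.** For (10), the transfer function from $\dot\theta$ to $-u$ has negative real part when $\tan(\pi/8)<\omega\tau<\tan(3\pi/8)$. Passivity is thus given up in a band above the inter-area mode. In a larger system, this band should avoid other poorly damped modes.

### B. The Exact Limit for Load Steps

In Model L, let $x_1$ and $x_2$ be the responses to near and remote steps with $P=1$, under a controller $u=-K\theta$. Without control, both have peak 2. Define

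$$
n_1=as^2+m_1,\qquad n_2=bs^2+m_2,\qquad q=\sqrt{m_1/a}<1 .
$$

By (2), the open-loop transfer functions to $\theta$ from the near disturbance $w$, the remote disturbance $w$, and $u$ are, respectively,

$$
\frac{-n_1}{s^2(s^2+1)},\qquad\frac{n_2}{s^2(s^2+1)},\qquad G=\frac{n_1n_2}{s^2(s^2+1)}. \tag{17}
$$

Thus $q$ is the lower zero frequency of [1], measured relative to the modal frequency.

**Proposition 4.** *In Model L, the infimum over all stabilizing proper rational controllers is*

$$
\inf_K\ \max_{i=1,2}\ \sup_{t\ge0}x_i(t)=\gamma^*:=\frac2{2-q^2}. \tag{18}
$$

*If $a\ge b$, which is always the case for equal inertias, the same equality holds with $|x_i|$ in place of $x_i$.*

*Proof.* Put $Q=K/(1+GK)$, and let $y$ have the Laplace transform

$$
\hat y=-\frac{kQ}{s^3(s^2+1)}. \tag{19}
$$

By (2) and (17), $(s^2+1)\hat x_1=1/s+n_1\hat y$ and $(s^2+1)\hat x_2=1/s-n_2\hat y$. Hence $y=x_1-x_2$. With $p=bx_1+ax_2$, we obtain

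$$
\ddot p+p=1-ky,\quad p(0)=\dot p(0)=0,\qquad x_1=p+ay,\qquad x_2=p-by. \tag{20}
$$

*Step 1: Lower bound.* Substituting $y=(x_1-p)/a$ and $k/a=1-q^2$ gives

$$
\ddot p+q^2p=1-(1-q^2)x_1 .
$$

Suppose that $x_1,x_2\le\gamma$ on $[0,t_q]$, where $t_q=\pi/q$. Then $p\le\gamma$ there. Since $\sin q(t_q-t)\ge0$ on this interval,

$$
\gamma\ge p(t_q)=\int_0^{t_q}\frac{\sin q(t_q-t)}q\big[1-(1-q^2)x_1(t)\big]dt\ge\frac2{q^2}\big[1-(1-q^2)\gamma\big].
$$

Rearranging gives $\gamma\ge\gamma^*$.

*Step 2: An almost optimal trajectory.* Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 near zero and has compact support. For small $\nu>0$, let

$$
p(t)=\begin{cases}\tfrac12\gamma^*(1-\cos qt),&t\le t_q,\\[2pt]
1+(\gamma^*-1)\,\chi(\nu(t-t_q))\cos(t-t_q),&t\ge t_q,\end{cases}
$$

and define $y,x_1,x_2$ by (20). Then $p$ is continuously differentiable and $0\le p\le\gamma^*$.

On $[0,t_q]$ we have $y=(\gamma^*-p)/a$, so

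$$
x_1=\gamma^*,\qquad x_2=(p-b\gamma^*)/a\in[-b\gamma^*/a,\ \gamma^*].
$$

For $t\ge t_q$ we have $y=O(\nu)$. Thus $x_i\le\gamma^*+O(\nu)$ everywhere, and the same holds for $|x_i|$ if $a\ge b$.

The function $y$ is continuous on $[0,\infty)$ and has compact support. Since $p$ is eventually constant, $\hat p$ has no pole at $j$. Equation (20) therefore gives

$$
\hat y(j)=\frac1{jk}. \tag{21}
$$

*Step 3: Rational approximation.* Let $\chi_1$ be a continuous function with values in $[0,1]$ that vanishes near zero and equals 1 for $t\ge\nu$. At each time, $p+a\chi_1y$ and $p-b\chi_1y$ are convex combinations of $p$ with $x_1$ and $x_2$, respectively. They therefore satisfy the bounds of Step 2.

Let $\mathcal E$ be the space of functions $z(1-z)^5f(z)$, where $z=e^{-t}$ and $f$ is a real polynomial. The quotient $\chi_1y/[z(1-z)^5]$ is continuous in $z$ on $[0,1]$. By the Weierstrass theorem, there is $\tilde y\in\mathcal E$ with $|\tilde y-\chi_1y|\le\nu e^{-t}$.

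The same argument shows that $\mathcal E$ is dense in $L^1(0,\infty)$. Evaluation of the Laplace transform at $j$ therefore maps $\mathcal E$ onto $\mathbb C$. By adding $O(\nu)$ multiples of two fixed elements of $\mathcal E$, we can make $\tilde y$ satisfy (21) exactly, while

$$
\|\tilde y-y\|_1=O(\nu),\qquad\|\tilde y-\chi_1y\|_\infty=O(\nu).
$$

Replacing $y$ by $\tilde y$ in (20) changes $p$ by at most $k\|\tilde y-y\|_1$. The resulting $x_1,x_2$ still satisfy the bounds of Step 2.

*Step 4: The controller.* Write the Laplace transform of $\tilde y$ as $N/D$. The roots of $D$ are negative integers. Since $\tilde y=O(t^5)$ at zero, $\deg D-\deg N\ge6$.

By (21) and $n_1(j)n_2(j)=-k^2$, the polynomial $kD+sn_1n_2N$ vanishes at $\pm j$. Hence

$$
kD+sn_1n_2N=(s^2+1)D_K
$$

for a real polynomial $D_K$ of degree $\deg D-2$.

The controller $K=-s^3N/D_K$ is strictly proper. It gives $Q=-s^3(s^2+1)N/(kD)$, so it realizes $\tilde y$ in (19). Its closed-loop characteristic polynomial is

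$$
s^2(s^2+1)D_K-s^3n_1n_2N=ks^2D,
$$

so it is stabilizing. Letting $\nu\to0$ completes the proof. ∎

**Example 2.** For equal inertias, $q^2\ge1/2$ and hence $\gamma^*\ge4/3$. Even at the best location, linear time-invariant local feedback leaves a worst-case peak at least one third above the static angle shift. The example in [1] has $X_1=0.1$ and $X_2=0.9$, which gives $q^2=5/9$ and the following values.

| Controller | Worst-case unit-step peak |
|---|---|
| None | $2$ |
| Any passive local controller | at least $2$ |
| Infimum over stabilizing rational local controllers | $18/13$ |
| Critically damped wide-area feedback from $\dot x$ | $1$ |

The construction approaching $18/13$ raises $x_1$ almost instantly and needs large control power. Thus (18) is a benchmark rather than a design.

**Remark 3 (Communication Delay).** The lower bound uses only the interval $[0,\pi/q]$. It remains valid if the linear controller also receives wide-area measurements that are delayed by at least $\pi/q$.

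## V. Conclusions

In the undamped two-machine models considered, passivity forces a first-swing cost on local damping control, whereas the local sensor alone does not. A passive controller cannot lower the swing caused by a remote pulse. A simple non-passive controller lowers the linearized peak for every pulse at either machine, and it raises the first-swing step limit of Model N. In the linearized model, the best worst-case step peak under linear time-invariant local control is set by the lower zero frequency alone.

The results are analytical and have not been tested on a detailed benchmark. Proposition 1 assumes exact passivity, so it does not directly cover the two controllers simulated in [1]. The controller (10) is sensitive to measurement noise when $\tau$ is small. Machine damping, short-circuit faults, and a nonlinear line with an interior control bus remain to be treated.
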